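\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\newcommand\E{\mathbb E}
\renewcommand\P{\mathbb P}
\newcommand\R{\mathbb R}
\newcommand\Z{\mathbb Z}
\newcommand\cD{\mathcal D}
\newcommand\cG{\mathcal G}
\newcommand\cH{\mathcal H}
\DeclareMathOperator{\dens}{dens}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{\bf Colocalized molecules with independent images: the critical density for colocalization analysis under diffraction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle
\vspace{-15mm}

\begin{abstract}
Colocalization tests decide whether two fluorescence images are independent, whereas the biological question concerns the molecules. We determine when the first question answers the second. Each channel is a stationary point process in $\R^d$ with square-integrable counts, blurred by a known band-limited point spread function and observed on the whole space. Its critical density is the volume of the pass band divided by the number of parameters of a molecule: $d$, or $d+1$ if the brightness varies. Suppose that each channel is an independently jittered, finitely dependent process, such as a Poisson or Thomas process. We prove that the channels can share a positive density of molecules while having exactly independent images if and only if one of them is strictly above its critical density. Perfect resolution in the other channel does not help, and for two Poisson channels of equal and growing density the shared proportion can tend to one. Strictly below both critical densities, the law of the noisy images determines the joint law of the molecules. This last result holds among all ergodic channels with absolutely continuous local conditional laws, with no separation between molecules. The results concern identifiability and give no sample size.
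\end{abstract}

\section{Introduction}

\subsection{Biological challenge}

Two species of proteins that bind to each other occupy the same places in the cell. To detect this, each species is tagged with its own fluorophore and the two resulting images are compared. The microscope, however, transmits only a bounded set of spatial frequencies. Its resolution is about $200$ nm, while a protein measures a few nanometers, so that many molecules may contribute to one spot.

\cite{Lavancier} describe colocalization as an open issue for diffraction-limited microscopy. They also point to the growing number of experiments in which one channel is diffraction-limited and the other is super-resolved. Both settings raise a question that comes before the choice of a test. If the two images are independent, can one conclude that the molecules do not colocalize? One would also like to know how the answer depends on the two resolutions, and whether improving only one of them is enough.

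\subsection{Statistical formulation and existing results}

We represent the two species by stationary point processes $X_1$ and $X_2$, and their noise-free images by the convolutions $Y_i=\psi_i*X_i$ with band-limited point spread functions (PSFs). The problem is to compare the independence of $Y_1$ and $Y_2$ with that of $X_1$ and $X_2$.

Existing tests work on the images or on objects extracted from them. \cite{Costes} use the pixel intensities, \cite{Lagache} use the centers of the detected spots, and the GcoPS procedure of \cite{Lavancier} uses the two random sets given by a segmentation. For directly observed time series, \cite{YaoZhou} build on the shift test of \cite{Harris} to detect every form of dependence in an ergodic pair with no common nontrivial eigenvalue. These works do not address what the blur has erased. The statistical theory of resolution of \cite{Kulaitis} does take the blur into account, for the problem of telling one source from two.

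The recovery of a single channel is the subject of super-resolution theory. Its classical guarantees assume that the sources lie on a grid \citep{Donoho} or are well separated \citep{Candes}, and Poisson processes satisfy neither condition. The closest results come from algebraic geometry. Finitely many generic sources are determined by a box of $N$ Fourier coefficients as long as there are fewer than about $N/(d+1)$ of them \citep[Theorem~1.8]{Massarenti}. This belongs to a line of work that includes \cite{Alexander} and \cite{Chiantini}. The analogous count for linear measurements is the density theorem of \cite{Landau}, and \cite{WuVerdu} express such counts through information dimension. Reconstruction results are also known for stealthy point processes, whose spectrum has a gap \citep{Ghosh,Lachieze}. There the missing information is a region of space.

The generic identifiability theorems are qualitative and finite-dimensional, and they do not pass to infinitely many molecules by a limiting argument. In the other direction, an excess of unknowns over measurements does not by itself produce colocalized channels that have prescribed laws and independent images.

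\subsection{The critical density}

Let $B$ be the set of frequencies transmitted in a channel, and $p$ the number of real parameters of a molecule. The image carries $|B|$ real numbers per unit volume, and a pattern of intensity $\lambda$ carries $p\lambda$. We call $\lambda^c=|B|/p$ the critical density of the channel.

For Poisson processes, and more generally for the jittered patterns defined below, we prove that colocalization can be hidden exactly when one of the channels exceeds its critical density. Above this density, part of the molecules can absorb the effect on the image of displacing the others. The main difficulty is to show that the information cost of this compensation is finite per unit volume, all the way down to $\lambda^c$, although a Poisson pattern has arbitrarily large holes.

Section~\ref{sec:results} states the results and their consequences for testing. Section~\ref{sec:appli} evaluates the critical density of a standard microscope, and Section~\ref{sec:disc} discusses the scope of the results. The proofs are in the appendix.

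\section{The results}\label{sec:results}

\subsection{Mathematical foundations}

Let $d\ge1$. A \emph{pattern} is a stationary simple point process $X$ on $\R^d$, with intensity $\lambda>0$ and square-integrable counts on bounded sets, whose points carry a brightness $a_x\in(0,1]$. We call these points molecules, and identify $X$ with the measure $\sum_{x\in X}a_x\delta_x$. Two models are treated together:
\begin{itemize}
\item \emph{equal brightness}: $a_x=1$ for all $x$, and a molecule has $p=d$ parameters;
\item \emph{variable brightness}: $a_x$ is unknown, and a molecule has $p=d+1$ parameters.
\end{itemize}
All patterns in a statement belong to the same model.

A PSF is a real integrable function $\psi$ whose \emph{pass band} $B=\{\hat\psi\neq0\}$ is nonempty and bounded, with a boundary of measure zero. Here $\hat\psi(\xi)=\int\psi(x)e^{-2\pi i\xi\cdot x}dx$. The \emph{image} of $X$ and the \emph{critical density} are
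\[
Y(y)=\psi*X(y)=\sum_{x\in X}a_x\psi(y-x),\qquad \lambda^c=\frac{|B|}{p}.
\]

We use two classes of patterns. A pattern is \emph{regular} if it is ergodic and has the following property for every cube $Q$: given the molecules outside $Q$ and the number $n$ of molecules inside, the parameters of the latter, listed in random order, have a density on $\R^{pn}$. Ergodic Gibbs and Cox processes with square-integrable counts are examples, provided that any variable brightnesses are drawn independently from a density.

A pattern is \emph{jittered} if it is built as follows. Start from a stationary point process with square-integrable counts, the \emph{skeleton}, which may have multiple points. Assume that it is $R$-dependent, meaning that its restrictions to sets more than $R$ apart are independent. Move its points by i.i.d.\ vectors having a lower semicontinuous density. In the variable brightness model, attach i.i.d.\ brightnesses having a bounded density. Poisson, Thomas and Mat\'ern cluster processes are jittered. The $R$-dependence is the assumption made by \cite{Lavancier}, and the jitter, which may be arbitrarily small, can represent the offset between a protein and its tag. Jittered patterns are mixing. They are also regular, as one sees by conditioning further on the skeleton and on which of its points land in $Q$.

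Consider two channels, with PSFs $\psi_i$, intensities $\lambda_i$ and critical densities $\lambda_i^c$. A \emph{coupling} is a jointly stationary pair $(X_1,X_2)$ with prescribed marginal laws. Its \emph{colocalization density} $\kappa$ is the intensity of the positions occupied in both channels. Independent channels have $\kappa=0$. Our main result is the following.

\begin{thm}\label{thm:main}
Let the two channels have jittered laws. They admit a coupling with $\kappa>0$ and independent images $Y_1,Y_2$ if and only if
\[
\lambda_1>\lambda_1^c\quad\text{or}\quad\lambda_2>\lambda_2^c .
\]
\end{thm}

It follows at once from the next two theorems, which are proved in Appendices~\ref{app:A} and~\ref{app:B}.

\begin{thm}\label{thm:below}
\leavevmode
\begin{enumerate}
\item[(a)] If a coupling of two regular patterns has independent images, then
\[
\kappa\le\frac pd\left\{(\lambda_1-\lambda_1^c)_++(\lambda_2-\lambda_2^c)_+\right\}.
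\]
\item[(b)] Let $X$ be regular with intensity $\lambda<\lambda^c$. Let $X'$ be any pattern, jointly stationary with $X$, of intensity at most $\lambda$. If $\psi*X'=\psi*X$ almost surely, then $X'=X$ almost surely.
\end{enumerate}
\end{thm}

\begin{thm}\label{thm:above}
Let the two channels have jittered laws, with $\lambda_1>\lambda_1^c$. There is a coupling with $\kappa>0$ in which $Y_1$ is independent of the whole pattern $X_2$.

If both channels are Poisson with the same intensity $\lambda$, the PSF and the brightness laws being fixed, then for large $\lambda$ such a coupling exists with
\[
\kappa\ge\lambda-C\sqrt{\lambda\log\lambda},
\]
where $C$ does not depend on $\lambda$.
\end{thm}

\begin{rem}
Taking for $X'$ a conditionally independent copy of $X$ given $Y$, Theorem~\ref{thm:below}(b) shows that a regular pattern with $\lambda<\lambda^c$ is a measurable function of its image. A jittered pattern with $\lambda>\lambda^c$ is not, since $X_1$ and $X_2$ would otherwise be independent in Theorem~\ref{thm:above}.
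\end{rem}

\begin{rem}
Regularity cannot be dropped. Let $d=2$ and let $B$ be the open disc of radius $b$. A uniformly shifted triangular lattice of intensity $\sqrt3\,b^2/2$, with unit brightness, has a constant image, because $B$ contains no nonzero vector of the dual lattice. Using the same lattice in both channels gives complete colocalization and independent images, although $\sqrt3\,b^2/2<\pi b^2/3$.
\end{rem}

\subsection{Consequences for colocalization tests}

Real images are noisy and pixelated. Assume that $\psi_i\ge0$, take the pixel as the unit of length, and assume the Nyquist condition $\overline{B_i}\subset(-\frac12,\frac12)^d$. The \emph{recorded images} are photon counts that, given the molecules, are independent Poisson variables with means $Y_i(j)$, $j\in\Z^d$, $i=1,2$.

\begin{cor}\label{cor}
Among jointly stationary pairs of regular patterns with $\lambda_1<\lambda_1^c$ and $\lambda_2<\lambda_2^c$, the joint law of the recorded images determines the law of $(X_1,X_2)$. In this class, the recorded images are independent if and only if $X_1$ and $X_2$ are independent.
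\end{cor}

Below the critical densities, the proportion of molecules having a partner within any given distance is therefore identifiable, however small that distance and however low the photon budget. The corollary also has a reading in terms of GcoPS, which estimates the difference between the coverage of the intersection of two segmented sets and the product of their coverages. If the molecules are dependent, then two events, each involving finitely many pixels of one recorded image, are dependent. Segmenting each image according to where its event occurs makes this difference nonzero.

Above a critical density, Theorem~\ref{thm:above} provides a colocalized alternative under which the data have exactly their law under independence. Every test rejects with the same probability in the two cases. This holds without noise, for an infinite field of view, and even if the second channel is observed molecule by molecule.

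\section{Application to fluorescence microscopy}\label{sec:appli}

For an ideal objective imaging a plane, the PSF is the Airy pattern. Its pass band is the disc of radius $2\,\mathrm{NA}/w$, where NA is the numerical aperture and $w$ the emission wavelength. Hence $\lambda^c=4\pi\,\mathrm{NA}^2/(p\,w^2)$. Table~\ref{tab} gives the values for the numerical aperture and the fluorophores of the first experiment of \cite{Lavancier}, idealized as a planar acquisition.

\begin{table}[h]
\centering
\begin{tabular}{|l|c|c|c|}
\hline
Fluorophore & $w$ & Equal brightness & Variable brightness\\\hline
GFP & 510 nm & 54 & 36\\
mCherry & 610 nm & 37 & 25\\\hline
\end{tabular}
\caption{Critical densities, in molecules per $\mu$m$^2$, for $\mathrm{NA}=1.49$.}\label{tab}
\end{table}

Dilating the pass band by a factor $s$ multiplies the critical density by $s^d$. When two techniques are combined, Theorem~\ref{thm:main} shows that each channel has to meet its own bound.

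\section{Discussion}\label{sec:disc}

For jittered channels, independence of the images rules out shared molecules precisely when neither channel has more parameters per unit volume than its pass band transmits. Strictly below this limit, diffraction and photon noise do not affect the identifiability of the joint law. By Theorem~\ref{thm:below}(a), the density of hidden colocalization is at most linear in the excess over the limit.

These are statements about laws, with known PSFs. They do not say how large an image is needed to detect a given dependence, and that size may be enormous near $\lambda^c$. The coupling of Theorem~\ref{thm:above} is not proposed as a biological mechanism. It shows that, at high density, a conclusion about the molecules needs an assumption on the form of the interaction. For instance, $\kappa$ is identifiable from the cross-covariance at every density if the channels have equal brightness and consist of a common Poisson component plus independent ones.

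Two questions remain open. Theorem~\ref{thm:main} covers the case $\lambda=\lambda^c$, but we do not prove that the pattern is then determined by its image. We also do not know whether Theorem~\ref{thm:above} holds for all finite-range Gibbs processes.

\appendix

\section{Proof of Theorem~\ref{thm:below} and Corollary~\ref{cor}}\label{app:A}

Throughout the appendix, $\cD=\{\partial_1,\dots,\partial_d\}$ for equal brightness and $\cD=\{\mathrm{id},\partial_1,\dots,\partial_d\}$ for variable brightness, so that $|\cD|=p$. The orthogonal projection on a subspace $U$ is $P_U$. Discrete entropy, differential entropy and mutual information are $H$, $h$ and $I$. Constants $c,C>0$ may change from line to line.

Part (b) follows the plan used for finitely many points by \cite{Chiantini}: two decompositions of the same signal have the same tangent space, and this space is tangent at no further point. Dimensions are replaced here by densities, and differentiation by an entropy estimate.

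\subsection{Tangent spaces}

Fix one channel, and let $B_0=\{|\hat\psi|>t\}$ for a small $t>0$. This is an open symmetric set with compact closure in $B$, and $|B_0|\uparrow|B|$ as $t\downarrow0$. Choose a real even Schwartz function $\varphi$ with $\{\hat\varphi\neq0\}=B_0$. By Wiener's lemma, a Schwartz function whose spectrum is a compact subset of $B$ has the form $g*\psi$ with $g\in L^1$. Thus $\psi*X$ determines $\varphi*X$, and more generally the restriction to $B$ of the tempered distribution $\hat X$.

Let $\cH$ be the space of real $L^2$ functions whose Fourier transform vanishes outside $B_0$. Its reproducing kernels $k_y$ satisfy $\langle f,k_y\rangle=f(y)$ and $\|k_y\|^2=|B_0|$. The map $x\mapsto\varphi_x=\varphi(\cdot-x)\in\cH$ is real-analytic, and its values span a dense subspace. With $D$ acting on the variable $x$, set
\[
T_X=\overline{\operatorname{span}}\{D\varphi_x:\ x\in X,\ D\in\cD\},\qquad V_X=\cH\ominus T_X .
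\]
The density of a stationary random closed subspace $U\subset\cH$ is $\dens U=\E\|P_Uk_0\|^2$. If $U\subset U'$ are jointly stationary, then $\dens U\le\dens U'$. Equality forces $U=U'$ almost surely, since $U'\ominus U$ is then orthogonal to every $k_y$. This density is a von Neumann dimension, and the next lemma is the usual mass transport computation \citep[compare][]{Aldous}.

\begin{lem}\label{lem:dens}
Let $U$ be jointly stationary with a pattern $X$. Then $\dens\overline{P_UT_X}\le p\lambda$. Equality holds if $U$ almost surely contains a system biorthogonal to $(D\varphi_x)_{x\in X,D\in\cD}$.
\end{lem}

\begin{proof}
Let $w_x=\{\sum_{z\in X}(1+|x-z|)^{-d-1}\}^{-1}\in(0,1]$. Define $S:\ell^2(X\times\cD)\to\cH$ by $Se_{x,D}=w_xP_UD\varphi_x$. Schur's test, applied to the Gram matrix of the $w_xD\varphi_x$, shows that $S$ is bounded. Let $S=W|S|$ be its polar decomposition. Then $WW^*$ is the projection on $\overline{P_UT_X}$, and stationarity gives
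\[
\dens\overline{P_UT_X}=\E\int_{[0,1)^d}\sum_{x,D}(We_{x,D})(y)^2\,dy=\E\sum_{x\in X\cap[0,1)^d}\sum_D\|We_{x,D}\|^2\le p\lambda .
\]
A biorthogonal system in $U$ makes $S$ injective, and $W$ is then an isometry.
\end{proof}

Call a closed subspace $U$ \emph{thick} if $\limsup_{s\to\infty}s^{-d}\int_{|x|\le s}\|P_U\varphi_x\|^2dx>0$. A subspace containing a thick one is thick. For finite-dimensional $E$, Plancherel's theorem gives
\begin{equation}\label{eq:fin}
\int\|P_E\varphi_x\|^2dx\le\|\hat\varphi\|_\infty^2\dim E ,
\end{equation}
so thickness is also inherited by closed subspaces of finite codimension.

\begin{lem}\label{lem:jets}
Let $U$ be thick and $F(x)=P_U\varphi_x$. For almost every $(x,z)\in\R^{2d}$, the vectors $\partial^\alpha F(x)$ and $\partial^\alpha F(z)$, $|\alpha|\le2$, form a linearly independent family.
\end{lem}

\begin{proof}
Consider first a single point. The Gram determinant of $(\partial^\alpha F(x))_{|\alpha|\le2}$ is analytic, so it suffices to show that it is not identically zero. If it were, then on an open set where the rank is constant we would have $\sum c_\alpha\partial^\alpha F=0$, with smooth coefficients that are not all zero. Let $\beta$ be the largest index, in graded lexicographic order, with $c_\beta\not\equiv0$, and choose $x_0$ with $c_\beta(x_0)\ne0$. Differentiating the relation expresses each $\partial^{\beta+\gamma}F(x_0)$ through earlier derivatives. The span $E_m$ of the derivatives of order less than $m$ at $x_0$ is thus generated by those with index outside $\beta+\mathbb N^d$, and $\dim E_m=O(m^{d-1})$.

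Let $B_0$ lie in the ball of radius $b$. By Taylor's formula,
\[
\operatorname{dist}(F(x),E_m)\le\|\varphi\|\frac{(2\pi b|x-x_0|)^m}{m!}\le2^{-m}\|\varphi\|\qquad\text{if }|x-x_0|\le\frac m{4\pi eb}.
\]
By \eqref{eq:fin}, the integral of $\|F\|^2$ over this ball is $O(m^{d-1})$, which contradicts thickness.

For two points, fix a good $x$. Apply the one-point result to the orthogonal complement in $U$ of the $\partial^\alpha F(x)$, $|\alpha|\le2$, and use Fubini's theorem.
\end{proof}

\begin{lem}\label{lem:contact}
With the same notation, let $\cD F$ be the column $(DF)_{D\in\cD}$. The pairs $(x,z)$ for which
\begin{equation}\label{eq:contact}
\cD F(y)=A\,\cD F(x)+A'\,\cD F(z)
\end{equation}
holds for some $y\in\R^d$ and some nonzero $p\times p$ matrices $A,A'$ form a null set.
\end{lem}

\begin{proof}
Restrict $(x,z)$ to the open set of full measure given by Lemma~\ref{lem:jets}. Orthogonal projection on the span of $\cD F(x)$ and $\cD F(z)$ defines the only possible $A,A'$ as analytic functions of $(x,z,y)$. In the open set $\{A\ne0,A'\ne0\}$, the solutions of \eqref{eq:contact} are the zeros of an analytic function, namely the squared norm of the residual. Such a zero set is a countable union of analytic submanifolds \citep{Bierstone}. It suffices to show that each has dimension at most $d$, since its projection to $\R^{2d}$ is then null.

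Suppose that one has larger dimension. By the constant rank theorem, it contains a smooth curve on which $y$ is constant and, say, $\dot x$ never vanishes. Write a row of $A\,\cD F(x)$ as $c_0F(x)+c\cdot\nabla F(x)$, with $c_0=0$ for equal brightness. Differentiate \eqref{eq:contact} along the curve. By linear independence, the terms at $x$ vanish on their own:
\[
\dot c_0F(x)+(c_0\dot x+\dot c)\cdot\nabla F(x)+\nabla^2F(x)(c,\dot x)=0 .
\]
The second-order terms show that the symmetric product of $c$ and $\dot x$ is zero, so $c=0$ along the curve. The first-order terms then give $c_0=0$. Hence $A=0$, a contradiction.
\end{proof}

\begin{lem}\label{lem:tangent}
If $X$ is regular, then $\dens T_X=\min(p\lambda,|B_0|)$. If moreover $p\lambda<|B_0|$, then almost surely $(D\varphi_x)$ has a biorthogonal system $(v_{x,D})$, and every $y\in\R^d$ such that $D\varphi_y\in T_X$ for all $D\in\cD$ belongs to $X$.
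\end{lem}

\begin{proof}
Lemma~\ref{lem:dens} gives $\dens T_X\le p\lambda$. If $V_X=0$ almost surely, then $\dens T_X=|B_0|\le p\lambda$ and we are done. Otherwise $\E\|P_{V_X}\varphi_0\|^2>0$, and $V_X$ is almost surely thick by the ergodic theorem. So is $V_{X\setminus K}$ for every finite $K\subset X$.

By regularity, one or two molecules chosen at random in a cube have a density given all the others. Exhausting $\R^d$ by cubes, we see that almost surely no $x\in X$ is exceptional in the one-point form of Lemma~\ref{lem:jets} for $U=V_{X\setminus\{x\}}$. Likewise, no pair of distinct $x,z\in X$ is exceptional in Lemma~\ref{lem:contact} for $U=V_{X\setminus\{x,z\}}$. The sets involved are projections of Borel sets, hence universally measurable.

For each $x\in X$, the $p$ vectors $D\varphi_x$ are therefore independent modulo $T_{X\setminus\{x\}}$. This gives a unique biorthogonal system $(v_{x,D})$ in $T_X$. Its closed span $T^*\subset T_X$ has density at least $p\lambda$ by Lemma~\ref{lem:dens}. Hence $T^*=T_X$ and $\dens T_X=p\lambda\le|B_0|$.

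Suppose now that $y\notin X$ and that all $D\varphi_y$ lie in $T_X$. For $x\in X$, let $A_x$ be the matrix $(\langle D\varphi_y,v_{x,D'}\rangle)_{D,D'}$. If $A_x$ and $A_z$ are nonzero for two distinct molecules, projecting on $V_{X\setminus\{x,z\}}$ gives \eqref{eq:contact} with $A=A_x$ and $A'=A_z$, which is excluded. So there is an $x\in X$ with $A_z=0$ for all $z\ne x$. As $T^*=T_X$, the vector $\partial_1\varphi_y$ is then a combination of the $D\varphi_x$. Thus $\xi_1e^{-2\pi i\xi\cdot(y-x)}$ is an affine function of $\xi$ on the open set $B_0$, which is impossible since $y\ne x$.
\end{proof}

\subsection{Entropy at small scales}

Let $r$ range over the numbers $2^{-2^j}$, $j\ge0$, and let $L$ be an integer. Divide the parameter space of a molecule into cells of side $r$. Write $[X]_{r,L}$ for the list of the numbers of molecules in the cells located in $Q=[0,L)^d$. The following is a form of the computation of information dimension by \cite{Renyi}.

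\begin{lem}\label{lem:lower}
If $X$ is regular, then $H([X]_{r,L})\ge(p\lambda-o(1))L^d\log(1/r)$ as $r\to0$, uniformly in $L$.
\end{lem}

\begin{proof}
By the chain rule and stationarity, $L^{-d}H([X]_{r,L})$ is at least the entropy of $[X]_{r,1}$ given the molecules outside the unit cube and the number $n$ inside. Under this conditioning, the randomly ordered parameters have a density on $\R^{pn}$. By martingale convergence, the probability of the product cell containing them is almost surely $r^{pn+o(1)}$. Forgetting the order multiplies it by at most $n!$. Fatou's lemma concludes.
\end{proof}

\begin{lem}\label{lem:upper}
Let $X,X'$ be jointly stationary patterns with intensities $\lambda,\lambda'$, where $X'$ may also be empty. Let $f=\varphi*(X-X')$ and $\Delta=\dens\overline{T_X+T_{X'}}$. Then
\[
\limsup_{r\to0}\limsup_{L\to\infty}\frac{H([X]_{r,L},[X']_{r,L}\mid f)}{L^d\log(1/r)}\le p\lambda+p\lambda'-\Delta .
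\]
\end{lem}

\begin{proof}
Write $\Xi_r=([X]_{r,L},[X']_{r,L})$. We bound the entropy gained in passing from $r$ to $r^2$.

\emph{Linearization.} List the molecules of each pattern in $Q$ by $r$-cell, in random order within a cell. Their parameters form a vector $\theta\in\R^N$, with $\E N=p(\lambda+\lambda')L^d$. Let $\Phi(\theta)\in\cH$ be their contribution to $f$. Let $\theta_r$ be the vector of the centers of their $r$-cells, and $J:\R^N\to\cH$ the differential of $\Phi$ at $\theta_r$. Both are functions of $\Xi_r$. Resample each molecule uniformly in its $r^2$-cell, and write the result as $\theta_r+u$. Then $|u|^2\le Nr^2$ and
\begin{equation}\label{eq:h1}
h(u\mid\Xi_r,f)\ge H(\Xi_{r^2}\mid\Xi_r,f)-2\,\E N\log(1/r).
\end{equation}
Let $\Psi(y)=(1+|y|)^{-d-2}$. By Taylor's formula, $|\Phi(\theta_r)+Ju-\Phi(\theta)|\le Cr^2\sum_{x\in Q}\Psi(\cdot-x)$, where the sum runs over both patterns. For any union $K$ of unit cubes, Minkowski's inequality bounds the $L^2(\P)$ norm of $\sum_{x\in K}\Psi(y-x)$ by $C\,\Psi*\mathbf 1_K(y)$. With $K=Q$ and $K=Q^c$, this also gives $\E\|\Phi(\theta)-\mathbf 1_Qf\|^2\le CL^{d-1}$. Hence the quadratic function
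\[
\mathcal E(v)=\frac{|v|^2}{2r^2}+\frac{\|\Phi(\theta_r)+Jv-\mathbf 1_Qf\|^2}{2r^4}
\]
satisfies $\E\,\mathcal E(u)\le CL^d$ for $L\ge r^{-4}$, with $C$ independent of $r$. It depends only on $(\Xi_r,f)$, and
\[
\int e^{-\mathcal E(v)}dv\le(2\pi r^2)^{N/2}\det(1+r^{-2}J^*J)^{-1/2}.
\]
Gibbs' inequality states that $h(u\mid\Xi_r,f)\le\E\,\mathcal E(u)+\E\log\int e^{-\mathcal E}$. With \eqref{eq:h1}, we obtain
\begin{equation}\label{eq:h2}
H(\Xi_{r^2}\mid\Xi_r,f)\le\E N\log(1/r)-\tfrac12\E\log\det(1+r^{-2}J^*J)+CL^d .
\end{equation}

\emph{The determinant.} For $s>r$ and $t\ge0$, concavity of the logarithm gives
\[
\log(1+t/r^2)\ge\log\frac{1+t/r^2}{1+t/s^2}\ge\frac t{t+s^2}\log\frac{s^2}{r^2}.
\]
So $\frac12\log\det(1+r^{-2}J^*J)$ is at least $\log(s/r)$ times
\[
\tr\{JJ^*(JJ^*+s^2)^{-1}\}=\int\max_{v\in\R^N}\left\{2\langle k_y,Jv\rangle-\|Jv\|^2-s^2|v|^2\right\}dy .
\]
The integrand is nonnegative. For $y\in Q$ at distance more than $\varrho$ from $\partial Q$, restrict $v$ to the molecules within distance $\varrho$ of $y$. The restricted maximum lies in $[0,|B_0|]$ and is a $\Z^d$-stationary function of $y$ that does not depend on $L$. As $r\to0$, the columns of $J$ converge to nonzero multiples of the $D\varphi_x$. Letting $r\to0$, then $s\to0$, then $\varrho\to\infty$, the restricted maximum therefore tends to the squared norm of the projection of $k_y$ on $\overline{T_X+T_{X'}}$. By bounded convergence, for every $\varepsilon>0$ there is an $s$ such that the expected trace is at least $(\Delta-\varepsilon)L^d$ for small $r$ and large $L$.

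Inserting this in \eqref{eq:h2}, we find, for small $r$,
\[
\limsup_{L\to\infty}L^{-d}H(\Xi_{r^2}\mid\Xi_r,f)\le(p\lambda+p\lambda'-\Delta+\varepsilon)\log(1/r)+C_\varepsilon .
\]
Sum over the successive scales. The entropy at the first scale is $O(L^d)$, the terms $\log(1/r)=\log(1/r^2)-\log(1/r)$ telescope, and there are $O(\log\log(1/r))$ of them.
\end{proof}

\subsection{End of the proofs}

\begin{proof}[Proof of Theorem~\ref{thm:below}(a)]
Let $\Xi=([X_1]_{r,L},[X_2]_{r,L})$. We can encode $\Xi$ by giving, in each unit cube, the numbers of shared and unshared molecules, and then their cells. A shared position is recorded only once, so
\[
H(\Xi)\le(p\lambda_1+p\lambda_2-d\kappa)L^d\log(1/r)+CL^d .
\]
Since $Y_1$ and $Y_2$ are independent,
\[
H(\Xi)\ge I(\Xi;Y_1)+I(\Xi;Y_2)\ge\sum_{i=1,2}\left\{H([X_i]_{r,L})-H([X_i]_{r,L}\mid Y_i)\right\}.
\]
Apply Lemma~\ref{lem:lower}, and Lemma~\ref{lem:upper} with $X'$ empty, to each channel. This gives
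\[
p\lambda_1+p\lambda_2-d\kappa\ge\dens T_{X_1}+\dens T_{X_2}.
\]
By Lemma~\ref{lem:tangent}, the right side tends to $\sum_i\min(p\lambda_i,|B_i|)$ as $t\downarrow0$ in the definition of $B_0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:below}(b)]
Choose $B_0$ with $|B_0|>p\lambda$. Here $f=0$, so Lemmas~\ref{lem:lower} and~\ref{lem:upper} give $p\lambda\le p\lambda+p\lambda'-\Delta$. With Lemma~\ref{lem:tangent},
\[
p\lambda=\dens T_X\le\Delta\le p\lambda'\le p\lambda .
\]
Therefore $\lambda'=\lambda$ and $T_{X'}\subset T_X$. By Lemma~\ref{lem:tangent}, every position of $X'$ is a position of $X$. The intensities being equal, the positions coincide.

It remains to compare the brightnesses when they vary. For $x\in X$, the function $y\mapsto\langle v_{x,\mathrm{id}},\varphi_y\rangle$ equals $1$ at $x$ and $0$ at the other molecules. It is bounded, as are all its derivatives, and has spectrum in $\overline{B_0}$. Multiply it by a Schwartz function equal to $1$ at $x$, with spectrum in a sufficiently small ball around $0$. The product is a Schwartz function with compact spectrum in $B$. Its integral against $X-X'$ is thus zero, which means that $a_x=a'_x$.
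\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
The joint generating functions of the counts are the joint Laplace transforms of the $Y_i(j)$. By the Nyquist condition, $Y_i(y)=\sum_jY_i(j)\chi_i(y-j)$, where $\chi_i$ is a Schwartz function such that $\hat\chi_i$ equals $1$ on $B_i$ and is supported in $(-\frac12,\frac12)^d$. So the law of the counts determines that of $(Y_1,Y_2)$.

Take two pairs in the class with the same law of $(Y_1,Y_2)$. Realize them with the same images, and conditionally independent given these. The resulting quadruple is stationary. In each channel, apply Theorem~\ref{thm:below}(b) with the pattern of larger intensity as $X$. The two pairs coincide, so they have the same law. For the last assertion, compare $(X_1,X_2)$ with the independent coupling of its marginals.
\end{proof}

\section{Proof of Theorem~\ref{thm:above}}\label{app:B}

We start from independent channels and work in a cube of side $L$. In the first channel we set aside a supercritical population of molecules, called absorbers. We show that their randomness limits to $O(L^d)$ the information that the image gives on the precise positions of the other molecules. A positive fraction of the latter can then be placed on molecules of the second channel. Below, $\psi=\psi_1$, $B=B_1$, and constants do not depend on $L$.

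\subsection{A periodic reference configuration}

Write $e_\xi(x)=L^{-d/2}e^{2\pi i\xi\cdot x}$.

\begin{lem}\label{lem:ref}
Let $\lambda_*>|B|/p$. For every large integer $\ell$, there are $M\le\lambda_*\ell^d$ points of $[0,\ell)^d$ with the following property. Let $L=q\ell$ with $q\to\infty$ odd, and let $o_1,\dots,o_n$, $n=Mq^d$, be their $\ell\Z^d$-translates in $[0,L)^d$. There is a symmetric set $\Lambda\subset L^{-1}\Z^d$, contained in a fixed ball and containing all but $o(L^d)$ points of $B\cap L^{-1}\Z^d$, such that the matrix
\begin{equation}\label{eq:matrix}
\big(De_\xi(o_j)\big)_{(j,D),\ \xi\in\Lambda}
\end{equation}
has a minor of order $m=|\Lambda|$ with modulus at least $e^{-CL^d}$.
\end{lem}

\begin{proof}
Let $S$ be the set of $s\in\Z^d$ such that $(s+[-\frac12,\frac12]^d)/\ell$ meets $B$. It is symmetric, and $|S|=(|B|+o(1))\ell^d$ because $\partial B$ is null. An affine hyperplane contains at most $C_0\ell^{d-1}$ of its points, with $C_0$ independent of $\ell$. For $\theta\in(-\frac12,\frac12)^d$, let $\mathcal P_\theta$ be the complex space with basis $\ell^{-d/2}e^{2\pi i(s+\theta)\cdot x/\ell}$, $s\in S$.

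Fix $\theta_0\ne0$ and a nonzero subspace $U\subset\mathcal P_{\theta_0}$. Since $U$ contains no nonzero constant, some functional $f\mapsto\partial_if(x)$ is nonzero on $U$. If $\dim U>C_0\ell^{d-1}$, we claim that all $p$ functionals $f\mapsto Df(x)$ are independent on $U$ for some $x$. Indeed, $U$ has a basis with distinct leading frequencies in lexicographic order, and these frequencies do not lie on a hyperplane. Choose basis elements $f_1,\dots,f_p$ whose leading frequencies are linearly independent if $p=d$, and affinely independent if $p=d+1$. Then $\det(Df_i(x))$ has a nonzero coefficient at the sum of these frequencies, which proves the claim. In both cases $x$ can be taken in $[0,\ell)^d$ and distinct from finitely many given points.

Start from $U=\mathcal P_{\theta_0}$, and repeatedly replace $U$ by the kernel of the chosen functionals, taking $p$ at a time while the claim applies. We obtain a basis of the dual of $\mathcal P_{\theta_0}$ that uses $M\le|S|/p+C_0\ell^{d-1}$ points. For large $\ell$, $M\le\lambda_*\ell^d$. The determinant of the same functionals on $\mathcal P_\theta$ has modulus $|\Pi(\theta)|$, where $\Pi$ is a polynomial and $\Pi(\theta_0)\ne0$. In particular $\log|\Pi|$ is locally integrable.

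Let $\Theta$ be the set of $\theta\in q^{-1}\Z^d\cap(-\frac12,\frac12)^d$ such that $|\Pi(\theta)|$ and $|\Pi(-\theta)|$ are at least $\varepsilon_q$. If $\varepsilon_q\to0$ slowly enough, Riemann sums give
\[
|\Theta|=q^d-o(q^d),\qquad\sum_{\theta\in\Theta}\log|\Pi(\theta)|\ge-Cq^d .
\]
Take $\Lambda=(S+\Theta)/\ell$, and keep in \eqref{eq:matrix} the $|S|q^d$ rows given by the translates of the chosen functionals. The unitary Fourier transform over the $q^d$ translations turns this matrix into one square block for each $\theta\in\Theta$, together with zero rows. Its Gram determinant is therefore $\prod_\Theta|\Pi(\theta)|^2$. By the Cauchy--Binet formula, this is a sum of at most $2^{|S|q^d}$ squared moduli of minors of order $m$.
\end{proof}

We call the $o_j$ \emph{sites}. Let $g(x_1,\dots,x_n)$ be the minor of the lemma, with each $o_j$ replaced by $x_j\in\mathbb C^d$. It is an entire function. Since $m\le CL^d$, Hadamard's inequality gives
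\begin{equation}\label{eq:had}
\log|g(x_1,\dots,x_n)|\le CL^d+C\sum_j|\operatorname{Im}x_j| .
\end{equation}

\subsection{Absorbers and pairs}

Fix $\varepsilon\in(0,1)$ with $(1-\varepsilon)\lambda_1>|B|/p$. Each jitter density dominates a continuous compactly supported function of mass greater than $1-\varepsilon$. Divide $\R^d$ into cells of side $\delta$, where $1/\delta$ is a large integer. By uniform continuity, every translate of that function dominates a function that is constant on cells and has mass $1-\varepsilon$.

Each skeleton point can thus be declared \emph{free}, independently and with probability $1-\varepsilon$, in such a way that its molecule first picks a cell at bounded distance and is then uniform in that cell. The numbers of free molecules in the cells form a finitely dependent, $\delta\Z^d$-stationary field. Given these numbers and all the other molecules, the free molecules are independent and uniform in their cells. If both channels are Poisson, we simply take $\delta=1$ and declare every molecule free.

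Let the two channels be independent, and fix $\lambda_0$ with $|B|/p<\lambda_0<(1-\varepsilon)\lambda_1$. By independent thinning, select \emph{absorbers} of intensity $\lambda_0$ among the free molecules of channel~1. In each cell, \emph{pair} as many of the remaining free molecules of channel~1 as possible with free molecules of channel~2, without looking at their positions in the cell. The pairs have an intensity $\gamma>0$.

Choose $\eta\in(0,1)$ such that $\beta=(1-\eta)^{2d}$ satisfies $\beta\lambda_0>|B|/p$. Apply Lemma~\ref{lem:ref} with $\lambda_*<\beta\lambda_0$, and with $\ell$ larger than the range of dependence of the absorber counts.

\subsection{The absorbers have a large Jacobian}

We transfer the bound of Lemma~\ref{lem:ref} from the sites to the absorbers along a complex parameter $w$, in the spirit of the subharmonicity argument of \cite{Herman}. Let $\zeta=\min(\eta\delta/2,1/7)$. For a site $o$, a cell with center $c$, and $\omega$ in the centered cube $\Omega$ of side $(1-\eta)\delta$, put
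\[
\varrho=\max(1,|o-c|),\qquad\nu=1+\lceil\log_7\varrho\rceil,\qquad x(w)=(1-w^\nu)(c+\omega)+w^\nu o .
\]
This polynomial path has three properties.
\begin{enumerate}
\item[(i)] $x(1)=o$.
\item[(ii)] If $|w|\le7$, then $|w^\nu|\le49\varrho$, so that $|\operatorname{Im}x(w)|\le C\varrho^2$.
\item[(iii)] If $w\in[0,\zeta]$, then $w^\nu\le\zeta/\varrho$. As $\omega$ ranges over $\Omega$, the point $x(w)$ therefore ranges over a subcube of the cell, of relative volume at least $\beta$.
\end{enumerate}

Fix $w\in[0,\zeta]$. We assign an absorber to each site by a queue. Divide $[0,\infty)\times[0,L)^{d-1}$ into rows of cubes of side $\ell$, parallel to the first axis. Scan each row cube by cube. On entering a cube, add its sites to the queue, and then examine its absorbers in an order that ignores their positions in the cells. Each absorber is offered to the first waiting site. It is accepted if it lies in the subcube of (iii) and an independent coin succeeds, the coin being chosen so that the acceptance probability is exactly $\beta$. If no site is waiting, we only toss a coin with success probability $\beta$.

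The successes are i.i.d.\ given the absorber counts. The absorber assigned to $o_j$ lies in a cell with center $c_j$, at the position $x_j(w)$ given by some $\omega_j\in\Omega$. Given the counts and the successes, the $\omega_j$ are independent and uniform. In particular, \emph{the law of $(c_j,\omega_j)_{j\le n}$ does not depend on $w$}.

The numbers $N_k$ of successes in the successive cubes of a row are identically distributed and $1$-dependent, with mean $\beta\lambda_0\ell^d>M$. Suppose that a site of cube $k$ is still waiting after cube $k+t$. Let $k-s$ be the last cube, up to $k$, that was reached with an empty queue. All successes since then have served sites of the cubes $k-s,\dots,k$, so
\[
N_{k-s}+\dots+N_{k+t}<M(s+1).
\]
Chernoff's lower tail bound for nonnegative variables, with even and odd indices separated by the Cauchy--Schwarz inequality, bounds the probability of this event by $e^{-c(s+t)}$. Summing over $s$ shows that the $|c_j-o_j|$ have uniform exponential tails.

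Let $W=[0,L+\ell\lceil\sqrt q\rceil)\times[0,L)^{d-1}$, and let $n_c$ be the number of assigned absorbers in the cell $c$. By a union bound, Markov's inequality and the square integrability of the counts, the event
\[
G_1=\Big\{\text{all }c_j\in W,\quad\sum_j|c_j-o_j|^2\le CL^d,\quad\sum_cn_c^2\le CL^d\Big\}
\]
has probability at least $0.9$ for a suitable $C$ and large $L$.

We now use Cartan's estimate \citep[Lecture~11]{Levin}. Let $f$ be holomorphic on $|w-1|\le2e$, with $f(1)\ne0$ and $|f|\le e^A|f(1)|$. Then for each $\tau\in(0,1)$, we have $|f|\ge e^{-C_\tau A}|f(1)|$ on $|w-1|\le1$, outside discs whose radii sum to at most $\tau$.

Take $f(w)=g(x_1(w),\dots,x_n(w))$, with $(c_j,\omega_j)$ fixed. On $G_1$, properties (i) and (ii), Lemma~\ref{lem:ref} and \eqref{eq:had} allow $A=CL^d$. So $|f(w)|\ge e^{-CL^d}$ on at least nine tenths of $[0,\zeta]$. By Fubini's theorem, there is a deterministic $w\in[0,\zeta]$, depending on $L$, for which $G_1$ and this inequality hold together with probability at least $0.8$. We run the queue with this $w$.

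The brightnesses $a_j$ of the assigned absorbers satisfy $\E|\log a_j|<\infty$, so $\prod a_j\ge e^{-CL^d}$ with probability at least $0.9$. We have obtained an event $G\subset G_1$, depending only on channel~1, such that $\P(G)\ge1/2$ and
\begin{equation}\label{eq:jac}
|g(x_1,\dots,x_n)|\prod_ja_j^d\ge e^{-CL^d}\quad\text{on }G,
\end{equation}
where $x_1,\dots,x_n$ are the actual positions of the assigned absorbers. Put $\P_L=\P(\cdot\mid G)$.

\subsection{The information in the image}

Let $Z\in\R^m$ list the integrals of the real orthonormal trigonometric functions with frequencies in $\Lambda$ against $X_1$ restricted to $W$. It is a fixed unitary transform of $(\sum_{x\in X_1\cap W}a_xe_\xi(x))_{\xi\in\Lambda}$. Let $Z^0$ be the contribution of the assigned absorbers.

Let $U=(U_i)$ and $U'=(U_i')$ be the positions of the paired molecules of the two channels in $[0,L)^d$, so that $U_i$ and $U_i'$ lie in the same cell. Let $\cG$ be the $\sigma$-field recording all cells, roles and successes, and all parameters of all molecules except $U$, $U'$ and the $(\omega_j,a_j)$. Given $\cG$, these three families are independent, and the $U_i$ and $U_i'$ are independent and uniform in their cells. This is true under both $\P$ and $\P_L$.

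\begin{lem}\label{lem:info}
Under $\P_L$, we have $I(U;Z\mid\cG)\le KL^d$, where $K=C\log(2+\gamma)$. The constant $C$ depends only on $\psi$, on the law of the absorbers and on the choices of $\delta,\eta,\ell$ and the sites.
\end{lem}

\begin{proof}
Condition on $\cG$, on the event $G_1$. Reduce the assigned absorbers modulo $L$, which leaves $Z^0$ unchanged and merges at most two cells into one, and relabel them at random. Their $pn$ parameters then have a joint density bounded by
\[
\frac{C^n}{n!}\exp\Big(2\sum_cn_c^2\Big)\le e^{CL^d}L^{-dn},
\]
where we used $k!\le e^{k^2}$, $n!\ge(n/e)^n$ and $n=M(L/\ell)^d$. By \eqref{eq:jac}, on $G$ the Jacobian of $Z^0$ with respect to some $m$ of these parameters has modulus at least $e^{-CL^d}$.

Fix a choice of $m$ parameters, of which $k$ are position coordinates and $m-k$ are brightnesses. The other parameters range over a set of volume $L^{dn-k}$. Fix them as well, and replace each of the $k$ coordinates $t$ by $e^{2\pi it/L}$. The equation $Z^0=z$ becomes a system of $m$ Laurent polynomial equations. Their exponents lie in the product $\Gamma$ of the unit simplex of $\R^{m-k}$ and the $\ell^1$ ball of radius $CL$ in $\R^k$.

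The Kushnirenko--Bernstein theorem \citep{Bernstein} states that $m$ Laurent polynomials with exponents in a convex polytope $\Gamma$ have at most $m!\operatorname{vol}\Gamma$ isolated common zeros in $(\mathbb C\setminus\{0\})^m$. Here
\[
m!\operatorname{vol}\Gamma=\binom mk(2CL)^k\le e^{CL^d}L^k .
\]
A real solution with nonzero Jacobian is such an isolated zero. Apply the area formula, and sum over the at most $2^{pn}$ choices of parameters. The powers $L^{-dn}$, $L^{dn-k}$ and $L^k$ cancel, so the measure $\P(Z^0\in\cdot\,,G\mid\cG)$ has a density bounded by $e^{CL^d}$. Under $\P_L$, Jensen's inequality then gives
\[
h(Z^0\mid\cG)\ge-CL^d-\E_L\log\frac1{\P(G\mid\cG)}\ge-CL^d-\log2 .
\]

Each molecule contributes to $Z$ a vector of squared norm at most $m/L^d$. Conditional independence under $\P$, together with $\P_L\le2\P$, yields
\[
\E_L|Z-\E(Z\mid\cG)|^2\le2(n+\gamma L^d)m/L^d\le C(1+\gamma)m .
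\]
The Gaussian bound on entropy gives $h(Z\mid\cG)\le\frac m2\log\{C(1+\gamma)\}$. Finally, $Z-Z^0$ is a function of $(\cG,U)$, and $Z^0$ is independent of $U$ given $\cG$. Hence $I(U;Z\mid\cG)=h(Z\mid\cG)-h(Z^0\mid\cG)$.
\end{proof}

\subsection{Moving molecules onto the second channel}

We modify $\P_L$ by the sequential coupling of \cite{Marton}. Draw $(\cG,Z)$ from its law under $\P_L$. Let $\pi_i$ be the law of $U_i$ under $\P_L$ given $\cG$, $Z$ and $U_1,\dots,U_{i-1}$. Successively, draw $(U_i,U'_i)$ from a maximal coupling of $\pi_i$ and the uniform law on the cell. Then draw the assigned absorbers from their law given $(\cG,Z,U)$.

The law of $X_1$ is unchanged, and $Z$ is still its vector of coefficients. The $U'_i$ are still independent and uniform given $(\cG,Z)$, so the law of $(Z,X_2)$ is unchanged too. Since $G$ depends only on channel~1, it follows that $X_2$ has its prescribed law and is independent of $Z$.

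Let $D_i$ be the relative entropy of $\pi_i$ with respect to the uniform law. By the inequalities of Pinsker and of Bretagnolle and Huber \citep[Section~2.4]{Tsybakov}, the conditional probability that $U_i=U_i'$ is at least $\sigma(D_i)$, where
\[
\sigma(t)=\max\left(1-\sqrt{t/2},\ \tfrac12e^{-t}\right)
\]
is convex and decreasing. The chain rule and Lemma~\ref{lem:info} give $\E_L\sum_iD_i\le KL^d$. The expected number of pairs is $(\gamma+o(1))L^d$, by the $L^1$ ergodic theorem and $\P_L\le2\P$. By Jensen's inequality, the expected number of shared positions in $[0,L)^d$ is at least
\begin{equation}\label{eq:shared}
\{\gamma\,\sigma(K/\gamma)-o(1)\}L^d .
\end{equation}

\subsection{Passage to the whole space}

We first check that $Y_1$ is asymptotically a function of $Z$. Put $s(\xi)=\sum_{x\in X_1\cap W}a_xe^{-2\pi i\xi\cdot x}$. The image of the $L$-periodization of $X_1\cap W$ is
\[
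Y^{\rm per}(y)=L^{-d}\sum_{\xi\in B\cap L^{-1}\Z^d}\hat\psi(\xi)s(\xi)e^{2\pi i\xi\cdot y}.
\]
This periodization has bounded intensity, and it agrees with $X_1$ on $[0,L)^d$ outside a slab of width $O(\sqrt L)$. As $\psi\in L^1$, the average of $\E|Y_1-Y^{\rm per}|$ over $[0,L)^d$ tends to zero.

Define $\tilde Y$ by replacing $s(\xi)$ with $\E s(\xi)$ for $\xi\notin\Lambda$. It is a function of $Z$. The covariance measure of a jittered pattern has finite total variation, so $\operatorname{Var}s(\xi)\le CL^d$ uniformly in $\xi$. Only $o(L^d)$ frequencies are replaced, and Parseval's identity shows that the average of $\E|Y^{\rm per}-\tilde Y|^2$ tends to zero. Since $\P_L\le2\P$,
\begin{equation}\label{eq:approx}
L^{-d}\int_{[0,L)^d}\E_L|Y_1(y)-\tilde Y(y)|\,dy\longrightarrow0 .
\end{equation}

Now move the origin of the modified pair $(X_1,X_2)$ to an independent uniform point of $[0,L)^d$. The second pattern is stationary and independent of $Z$ and of this point. It therefore keeps its law, and it is independent of the shifted $\tilde Y$. The law of the first pattern is at most twice its prescribed law. Hence the pairs are tight, as counting measures on $\R^d\times[0,1]$. Take a limit in law along a subsequence.

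The limit is jointly stationary, because of the averaging. Its first marginal is stationary and absolutely continuous with respect to the prescribed ergodic law, so the two are equal. Thus the limit is a coupling.

Replacing $\psi$ by a continuous compactly supported approximation makes $Y_1(y)$ a continuous function of $X_1$, with an $L^1$ error that is small uniformly in $L$. Consequently the finite-dimensional distributions of $Y_1$ converge jointly with $X_2$. By \eqref{eq:approx}, $Y_1$ and $X_2$ are independent in the limit.

The number of molecules of $X_1$ in $[0,1]^d$ whose position belongs to $X_2$ is an upper semicontinuous function of the pair, and it is bounded in $L^2$. So \eqref{eq:shared} gives
\[
\kappa\ge\gamma\,\sigma(K/\gamma)>0,
\]
which proves the first assertion.

For Poisson channels of common intensity $\lambda\to\infty$, keep $\delta=1$ and $\lambda_0$ fixed, so that the law of the absorbers does not change. Then $\gamma$ is the expected minimum of two independent Poisson variables with means $\lambda-\lambda_0$ and $\lambda$. Hence $\gamma=\lambda-O(\sqrt\lambda)$ and $K=O(\log\lambda)$, and
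\[
\kappa\ge\gamma-\sqrt{K\gamma/2}\ge\lambda-C\sqrt{\lambda\log\lambda}.
\]
This completes the proof of Theorem~\ref{thm:above}. \qed

\end{document}
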